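\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\ip}[2]{\langle #1, \, #2 \rangle}
\newcommand{\vk}{\varkappa}
\newcommand{\vf}{\varphi}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Generalization of Learned Storage Functions: \\ A Nearest-Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage function learned from $n$ snapshots is constrained only at the sample points. For storage functions built from a linear--radial kernel, Ye and Tang gave a probabilistic bound on the violation of dissipativity over the whole state--input region. We give a short, elementary proof of this bound. It compares each point with its \emph{nearest neighbor among the samples and the equilibrium}, and uses no Koopman operator, Sobolev embedding, or learning rate for regression. The proof applies to Lipschitz dynamics, finite-rank supply rates, uniform sampling, and storage operators of bounded norm. The ridge parameter may be any number up to $n^{-2/3}$, or any value for which the regression estimate of the original proof holds. The published rate is recovered for every Sobolev index $s>d/2$, where $d$ is the state--input dimension, except that a factor $\sqrt{\log n}$ appears when $s=d/2+1$ and $d\geq 4$. Two examples show that the published bound is false in this exceptional case, and false without a bound on the norm.
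\end{abstract}

\section{INTRODUCTION}
A system is dissipative if the growth of a storage function is dominated by a supply rate \cite{willems}. When the model is unknown, this inequality can be imposed only on data, and one must ask how badly it can fail elsewhere. For nonlinear systems, the question has been studied through polynomial approximation \cite{martin}, and the difficulties of input--output methods are reviewed in \cite{locicero}.

Ye and Tang \cite{yetang} take the storage function to be a quadratic form on a reproducing kernel Hilbert space (RKHS), fit the supply rate by kernel ridge regression (KRR), and impose dissipativity at $n$ uniformly drawn state--input pairs $z\in\mR^d$. Their main result \cite[Thm.~2]{yetang} states that, with probability $1-\delta$, the violation $w$ obeys
\begin{equation}\label{eq:target}
\frac{w(z)}{|z|^2\vee|z|}\leq c\left[\Big(\frac{\log(n/\delta)}{n}\Big)^{\alpha^*}+\frac{\log(4m/\delta)}{n^{1/3}}\right]
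\end{equation}
on the whole region. Here $\alpha^*=\frac1d\wedge(\frac sd-\frac12)$, $s$ is the Sobolev index of the kernel, and $m$ is the number of terms in the supply rate. Their proof, the only one we know of, uses the boundedness of a Koopman operator to represent $w$ by a Hilbert--Schmidt operator. It then invokes an RKHS-norm learning rate from \cite{smale}, obtains H\"older continuity of $w/|z|$ and $w/|z|^2$ by spectral expansion and Sobolev embedding, and treats points near and far from the origin separately.

None of these steps is needed. The supply rate has to be accurate only at the samples, where the definition of KRR already controls it. Also, the equilibrium acts as an additional sample, since $w(0)=0$, and this removes the need to divide by $|z|$ or to distinguish cases. The contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:target} from first principles (Theorem~\ref{th:main}), for Lipschitz dynamics and all $n\geq3$, with a factor $\sqrt{\log n}$ on the first term if $s=d/2+1$ and $d\geq4$. The constant depends on a bound for the norm of the learned storage operator. The ridge parameter, which \cite{yetang} leaves to tuning, may be any $\gamma\leq n^{-2/3}$. Every other choice for which the regression estimate of \cite{yetang} holds is covered as well (Remark~\ref{rem:tuning}).
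\item If the system has a storage function of the kernel form, we show that a norm-constrained program with a slack variable returns an estimate obeying the same bound (Corollary~\ref{cor:feasible}).
\item We show that two qualifications, neither stated in \cite{yetang}, are unavoidable. The constant must depend on the norm (Proposition~\ref{prop:norm}), and some logarithmic loss must occur when $s=d/2+1$ and $d\geq4$ (Proposition~\ref{prop:critical}).
\end{enumerate}

The individual tools are known. Extending sampled inequalities through increments of the feature map is the basis of \cite{aubin}, and sampled constraints on kernel quadratic forms, together with the projection used in Corollary~\ref{cor:feasible}, appear in \cite{rudi}. The comparison argument for KRR is that of Wendland and Rieger \cite{rieger}. The fill distance estimate is classical; see \cite{reznikov}. Placing the equilibrium among the nodes is how errors proportional to the state are obtained in kernel-based Koopman approximation \cite{bold, schimperna}. For the linear--radial kernel, Tang \cite{tang} derives such a bound for Zubov functions from a gradient sampling inequality. In our setting, the factor $|z|$ comes from the quadratic form, and no derivative is estimated.

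The setting is fixed in \S\ref{sec:prelim}, and the whole proof is in \S\ref{sec:proof}. The two examples are given in \S\ref{sec:examples}, and \S\ref{sec:conclusions} concludes.\footnote{\emph{Notations:} $a\vee b$ and $a\wedge b$ are the maximum and the minimum. The operator $g_1\times g_2$ maps $g$ to $\ip{g_2}{g}g_1$. For an operator, $\|\cdot\|$ is the operator norm, which is at most the Hilbert--Schmidt norm. In \S\ref{sec:proof}, $C$ denotes constants that depend only on the regions, the kernel, and the Lipschitz constant of $f$.}

\section{PRELIMINARIES}\label{sec:prelim}
Consider the system
$$x_{t+1}=f(x_t,u_t),\quad y_t=h(x_t,u_t)$$
with states in $\mX\subset\mR^{d_x}$ and inputs in $\mU\subset\mR^{d_u}$. Write $z=(x,u)$, $\mZ=\mX\times\mU$, and $d=d_x+d_u\geq2$, and let $D$ be the diameter of $\mZ$. The supply rate, evaluated at $(h(z),u)$, is denoted by $\sigma(z)$. The system is \emph{dissipative} if some $v\geq0$ with $v(0)=0$ satisfies $v(f(z))-v(x)\leq\sigma(z)$ on $\mZ$.

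\subsection{Linear--Radial Kernels}
\begin{assumption}\label{as:regular}
(i) $\mX$ and $\mU$ are bounded Lipschitz domains containing the origin. (ii) $f:\mZ\to\mX$ is Lipschitz and $f(0)=0$. (iii) $z\mapsto\rho(|z|)$ is a continuous positive definite function on $\mR^d$ whose Fourier transform satisfies
$$c_1(1+|\xi|^2)^{-s}\leq\hat\rho(\xi)\leq c_2(1+|\xi|^2)^{-s},\quad \xi\in\mR^d,$$
for an integer $s>d/2$ and constants $c_1,c_2>0$.
\end{assumption}

This is weaker than \cite[Assumption~1]{yetang}, where $f$ is $C^s$-smooth and has a nondegenerate Jacobian.\footnote{Smoothness is understood with bounded derivatives, as in \cite[Lemma~1]{yetang}, so that $f$ is Lipschitz. The Fourier condition is printed in \cite{yetang} with $\xi\in\mR$. The Sobolev description of the RKHS used there requires $\xi\in\mR^d$, as in \cite{tang}. Under the one-dimensional reading, the proof of Lemma~\ref{lem:feature} gives $\omega(t)=t$, and Theorem~\ref{th:main} holds with no exceptional case.} The \emph{linear--radial kernels} on $\mX$ and $\mZ$ are
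$$\rg\kappa(x,x')=x^\top x'\rho(|x-x'|),\quad \rg\vk(z,z')=z^\top z'\rho(|z-z'|).$$
Their RKHSs are $\mathcal H_{\rg\kappa}$ and $\mathcal H_{\rg\vk}$, and their features $\phi_x=\rg\kappa(x,\cdot)$ and $\vf_z=\rg\vk(z,\cdot)$ satisfy
\begin{equation}\label{eq:norms}
\|\phi_x\|=\sqrt{\rho(0)}\,|x|,\quad\|\vf_z\|=\sqrt{\rho(0)}\,|z|.
\end{equation}
The space $\mathcal H_{\rg\vk}$ consists of the functions $\sum_{k=1}^d z_kg_k(z)$ with $g_k\in H^s(\mZ)$ \cite[Ch.~10]{wendland}, \cite{aronszajn}. We use this description only in \S\ref{sec:examples}. The second assumption is that of \cite{yetang}.

\begin{assumption}\label{as:supply}
$\sigma=\sum_{j=1}^m p_jq_j$, where $p_j,q_j\in\mathcal H_{\rg\vk}$.
\end{assumption}

Let $Q=\sum_j\|p_j\|\|q_j\|$ and $S=\frac12\sum_j(p_j\times q_j+q_j\times p_j)$. Then $\sigma(z)=\ip{\vf_z}{S\vf_z}$ and $\|S\|\leq Q$.

\subsection{Estimation from Data}
Let $z_i=(x_i,u_i)$, $1\leq i\leq n$, be the sample points. For $q\in\mathcal H_{\rg\vk}$ and $\gamma>0$, the KRR estimate $\hat q$ minimizes
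\begin{equation}\label{eq:krr}
\textstyle\sum_{i=1}^n|g(z_i)-q(z_i)|^2+\gamma\|g\|^2
\end{equation}
over $g\in\mathrm{span}\{\vf_{z_i}\}$. For $\gamma=0$, $\hat q$ is the orthogonal projection of $q$ onto this span. Replacing each $p_j$ and $q_j$ by its estimate defines $\hat\sigma$ and $\hat S$. We let $\eps$ be the smallest number such that
\begin{equation}\label{eq:eps}
|\hat\sigma(z_i)-\sigma(z_i)|\leq\eps|z_i|,\quad 1\leq i\leq n.
\end{equation}

\begin{definition}
A positive semidefinite operator $\hat P=\sum_{i,j}\theta_{ij}\,\phi_{x_i}\times\phi_{x_j}$ is \emph{feasible with slack} $\tau\geq0$ if $\hat v(x)=\ip{\phi_x}{\hat P\phi_x}$ satisfies
\begin{equation}\label{eq:lmi}
\hat v(f(z_i))-\hat v(x_i)\leq\hat\sigma(z_i)+\tau|z_i|,\quad 1\leq i\leq n.
\end{equation}
Its \emph{violation} is $w(z)=\hat v(f(z))-\hat v(x)-\sigma(z)$.
\end{definition}

For $\tau=0$, \eqref{eq:lmi} is the matrix inequality \cite[Eq.~(7)]{yetang}.

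\section{GENERALIZATION ERROR}\label{sec:proof}
With $\nu=s-d/2>0$, define $\omega(0)=0$ and, for $t>0$,
$$\omega(t)=\begin{cases}t^{\nu\wedge1},&\nu\neq1,\\ t\sqrt{\log(e+1/t)},&\nu=1.\end{cases}$$
This function is increasing, and $\omega(Lt)\leq L\omega(t)$ for $L\geq1$.

\subsection{Three Elementary Estimates}
\begin{lemma}\label{lem:feature}
Under Assumption~\ref{as:regular}, $\|\vf_z-\vf_{z'}\|\leq C\omega(|z-z'|)$ on $\mZ$, and $\|\phi_x-\phi_{x'}\|\leq C\omega(|x-x'|)$ on $\mX$.
\end{lemma}
\begin{proof}
With $t=|z-z'|$, the definition of the kernel gives
$$\|\vf_z-\vf_{z'}\|^2=\rho(0)t^2+2z^\top z'\,(\rho(0)-\rho(t)).$$
By Fourier inversion and polar coordinates,
\begin{align*}
0\leq\rho(0)-\rho(t)&=\textstyle(2\pi)^{-d}\int_{\mR^d}(1-\cos t\xi_1)\hat\rho(\xi)\,\mathrm d\xi\\
&\leq\textstyle C\int_0^\infty(1\wedge t^2r^2)(1+r)^{-1-2\nu}\,\mathrm dr.
\end{align*}
Splitting at $r=1/t$ bounds the last integral by $C\omega(t)^2$. Since $|z^\top z'|\leq D^2$ and $t\leq C\omega(t)$ for $t\leq D$, the first claim follows. The second is the special case $u=u'=0$.
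\end{proof}

\begin{lemma}\label{lem:krr}
Under Assumption~\ref{as:supply}, $\eps\leq2Q\sqrt{\rho(0)\gamma}$.
\end{lemma}
\begin{proof}
The projection of $q$ onto $\mathrm{span}\{\vf_{z_i}\}$ agrees with $q$ at every $z_i$, which settles the case $\gamma=0$. For $\gamma>0$, it shows that the minimum of \eqref{eq:krr} is at most $\gamma\|q\|^2$. Hence $|\hat q(z_i)-q(z_i)|\leq\sqrt\gamma\|q\|$ and $\|\hat q\|\leq\|q\|$. Evaluating $\hat p\hat q-pq=(\hat p-p)\hat q+p(\hat q-q)$ at $z_i$ and using \eqref{eq:norms}, we get the bound $2\sqrt{\rho(0)\gamma}\,\|p\|\|q\||z_i|$. Now sum over the $m$ products.
\end{proof}

Denote the fill distance by $\eta=\sup_{z\in\mZ}\min_i|z-z_i|$, and set $t_n=(\log(n/\delta)/n)^{1/d}$.

\begin{lemma}\label{lem:fill}
Let $n\geq3$ and $\delta\in(0,1)$. Under Assumption~\ref{as:regular}(i), if the $z_i$ are independent and uniform on $\mZ$, then $\eta\leq Ct_n$ with probability at least $1-\delta$.
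\end{lemma}
\begin{proof}
Let $\mu$ be the uniform distribution on $\mZ$. Lipschitz domains satisfy an interior cone condition, so there is $a>0$ such that every open ball of radius $t\leq D$ centered in $\mZ$ has measure at least $at^d$. Choose $t$ by $at^d=\log(n/\delta)/n$. We show that $\eta\leq2t$ with probability at least $1-\delta$, which is trivial if $t>D$.

Let $\mathbb V$ be the set of points of $\mZ$ at distance at least $t$ from all samples. By Fubini's theorem, $\mathrm E\,\mu(\mathbb V)\leq(1-at^d)^n\leq\delta/n$. If $\eta>2t$, then $\mathbb V$ contains the part in $\mZ$ of a ball of radius $t$ centered in $\mZ$, so $\mu(\mathbb V)\geq at^d\geq1/n$. By Markov's inequality, this has probability at most $\delta$.
\end{proof}

\subsection{The Error Bound}
\begin{theorem}[Violation of dissipativity]\label{th:main}
Let Assumptions~\ref{as:regular} and~\ref{as:supply} hold, let $n\geq3$ and $\delta\in(0,1)$, and let the $z_i$ be independent and uniform on $\mZ$. With probability at least $1-\delta$, for all $\gamma,\tau\geq0$, every $\hat P$ that is feasible with slack $\tau$ satisfies
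\begin{equation}\label{eq:main}
w(z)\leq C\big[(\|\hat P\|+Q)\,\omega(t_n)+\eps+\tau\big]\,|z|,\quad z\in\mZ.
\end{equation}
In particular, if $\|\hat P\|\leq B$, $\gamma\leq n^{-2/3}$, and $\tau=0$, then \eqref{eq:target} holds on $\mZ\setminus\{0\}$ with $c=C(B+Q)$, except that its first term is multiplied by $\sqrt{\log n}$ when $s=d/2+1$ and $d\geq4$.
\end{theorem}
\begin{proof}
For a self-adjoint operator $A$,
\begin{equation}\label{eq:squares}
\ip{g}{Ag}-\ip{g'}{Ag'}=\ip{g-g'}{A(g+g')}.
\end{equation}
Apply this to each of the three terms of
$$w(z)=\ip{\phi_{f(z)}}{\hat P\phi_{f(z)}}-\ip{\phi_x}{\hat P\phi_x}-\ip{\vf_z}{S\vf_z}.$$
Since $f$ is Lipschitz with $f(0)=0$, Lemma~\ref{lem:feature} and \eqref{eq:norms} yield
$$w(z)\leq w(z')+C(\|\hat P\|+Q)\,\omega(|z-z'|)\,(|z|+|z'|).$$
Take $z'$ to be a point of $\{0,z_1,\dots,z_n\}$ nearest to $z$. Then $|z-z'|\leq\eta\wedge|z|$, and so $|z'|\leq2|z|$. Moreover, $w(z')\leq(\eps+\tau)|z'|$, by \eqref{eq:eps} and \eqref{eq:lmi} if $z'$ is a sample, and by $w(0)=0$ otherwise. This proves \eqref{eq:main} with $\eta$ in place of $t_n$, and Lemma~\ref{lem:fill} gives \eqref{eq:main} itself.

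It remains to read off the rates. For $\gamma\leq n^{-2/3}$, Lemma~\ref{lem:krr} gives $\eps\leq CQn^{-1/3}$. For $\nu\neq1$, $\omega(t_n)$ equals $(\log(n/\delta)/n)^{\alpha^*}$. For $\nu=1$, it is at most $C\sqrt{\log n}$ times this quantity, because $t_n\geq n^{-1/d}$. In that case $d$ is even, and if $d=2$, then
$$\omega(t_n)\leq Cn^{-1/2}\log n\,\log(4/\delta)\leq Cn^{-1/3}\log(4/\delta)$$
is absorbed by the second term of \eqref{eq:target}.
\end{proof}

\begin{remark}[Other ridge parameters]\label{rem:tuning}
For every $\gamma$, \eqref{eq:norms} gives $\eps\leq\rho(0)D\|S-\hat S\|$. The proof in \cite{yetang} rests on the estimate $\|S-\hat S\|\leq\eps_S:=c'n^{-1/3}\log(4m/\delta)$, taken to hold with probability $1-\delta/2$. For any $\gamma$ for which this estimate is true, \eqref{eq:main} with $\delta/2$ in place of $\delta$ therefore gives the last assertion of the theorem, with $c$ depending also on $c'$. The same applies to the relaxed constraint \cite[Eq.~(9)]{yetang}, which implies \eqref{eq:lmi} with $\tau=\rho(0)D\eps_S$. The RKHS-norm rates of \cite{smale} require a source condition on the regression target, which Assumption~\ref{as:supply} does not provide. Lemma~\ref{lem:krr} needs no such condition.
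\end{remark}

\subsection{Enforcing the Norm Bound}
The norm $\|\hat P\|$ is the largest eigenvalue of $G^{1/2}\Theta G^{1/2}$, where $G=[\rg\kappa(x_i,x_j)]$ and $\Theta=[\theta_{ij}]$. It can thus be computed after learning, or bounded by a convex constraint during learning. The next result, which Theorem~\ref{th:main} does not rely on, shows that such a constraint costs nothing in the rate.

\begin{corollary}\label{cor:feasible}
In the setting of Theorem~\ref{th:main}, suppose that the system is dissipative with storage function $v_*(x)=\ip{\phi_x}{P_*\phi_x}$, where $0\preceq P_*\preceq BI$. Let $\gamma\leq n^{-2/3}$, and let $(\hat P,\tau)$ minimize $\tau$ among feasible pairs with $\|\hat P\|\leq B$. Then the last assertion of Theorem~\ref{th:main} holds for this $\hat P$, even if $\tau>0$.
\end{corollary}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\phi_{x_i}\}$. By Lemma~\ref{lem:feature}, for all $x\in\mX$,
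\begin{equation}\label{eq:projection}
\|\phi_x-\Pi\phi_x\|\leq\min_i\|\phi_x-\phi_{x_i}\|\leq C\omega(\min_i|x-x_i|),
\end{equation}
which is at most $C\omega(\eta)$. The quadratic form of $\Pi P_*\Pi$ equals $v_*$ at each $x_i$. By \eqref{eq:squares}, it differs from $v_*$ at $f(z_i)$ by at most $CB\omega(\eta)|z_i|$. Hence $\Pi P_*\Pi$, whose norm is at most $B$, is feasible with slack $CB\omega(\eta)+\eps$. The optimal $\tau$ is no larger, and on the event of Lemma~\ref{lem:fill} it is absorbed by the other terms of \eqref{eq:main}.
\end{proof}

\section{ANALYTICAL EXAMPLES}\label{sec:examples}
Both systems below are linear with $\partial f/\partial x\neq0$, and satisfy all the assumptions of \cite{yetang}. In both, the samples are independent and uniform, $\tau=0$, and $\Pi$ is the projection used in \eqref{eq:projection}.

\subsection{Case 1: Storage Operators of Large Norm}
\begin{proposition}\label{prop:norm}
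Let $\mX=\mU=(-1,1)$, $f(x,u)=-x$, and $\sigma=\hat\sigma=0$. For every $n$, almost surely, there is a point at which $w$ is unbounded above over the feasible $\hat P$.
\end{proposition}
\begin{proof}
Almost surely the $2n$ points $\pm x_i$ are distinct and nonzero. Since $\hat\rho>0$, their features are then linearly independent. The reflection $(Jg)(x)=g(-x)$ is a self-adjoint isometry of $\mathcal H_{\rg\kappa}$ with $J\phi_x=\phi_{-x}$.

Let $g$ be a unit eigenvector of $\Pi J$ on $\mathrm{span}\{\phi_{x_i}\}$, with eigenvalue $\lambda$. Then $g(-x_i)=\lambda g(x_i)$ for all $i$. Since $Jg$ lies outside this span, $|\lambda|=\|\Pi Jg\|<1$. For $M>0$, the operator $\hat P=M\,g\times g$ gives
$$w(\pm x_i,u)=\mp M(1-\lambda^2)g(x_i)^2,\quad u\in\mU,$$
so it is feasible. As $g$ is a nonzero element of the span, $g(x_i)\neq0$ for some $i$. Now let $M\to\infty$.
\end{proof}

Thus the constant in \eqref{eq:target} cannot be independent of $\hat P$. The dependence is also present in the proof in \cite{yetang}, through the H\"older constant of $w$.

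\subsection{Case 2: The Critical Sobolev Index}
At $s=d/2+1$, the proof in \cite{yetang} treats functions in $H^s$ as Lipschitz. They need not be, and the bound itself fails.

\begin{proposition}\label{prop:critical}
Let $d\geq4$ be even and $s=d/2+1$. There are a dissipative system satisfying Assumptions~\ref{as:regular} and~\ref{as:supply} and constants $B,c_0>0$ with the following property. For all large $n$ and any $\gamma\leq n^{-2/3}$, with probability at least $3/4$, some feasible $\hat P$ with $\|\hat P\|\leq B$ has
$$\sup_{z\neq0}\frac{w(z)}{|z|^2\vee|z|}\geq c_0\,n^{-1/d}(\log n)^{1/3}.$$
\end{proposition}
\begin{proof}
Take $\mX=(-1,1)$, $\mU=(-1,1)^{d-1}$, and $f(x,u)=x/2$. In this proof, $z_k$ denotes a coordinate of $z$, and constants may depend on the example but not on $n$. Let
$$\textstyle\ell(z)=\sum_{k=1}^d(1-z_k),\quad b(r)=r\log^{1/3}(2de/r).$$
On $(0,2d]$, $b$ is increasing and $b(r)\geq r$. For $2\leq j\leq s$, we have $|b^{(j)}(r)|\leq Cr^{1-s}\log^{-2/3}(2de/r)$. The density of $\ell$ under $\mu$ is at most $Cr^{d-1}$, and
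$$\textstyle\int_0^{2d}r^{2-2s+d-1}\log^{-4/3}(2de/r)\,\mathrm dr<\infty,$$
because the exponent of $r$ is $-1$. Hence $b\circ\ell\in H^s(\mZ)$. The supply rate
$$\sigma(z)=|z|^2b(\ell(z))-x^2=\textstyle\sum_kz_k\cdot z_kb(\ell(z))-x\cdot x$$
therefore satisfies Assumption~\ref{as:supply}, with the factors taken as outputs. The system is dissipative with $v(x)=\frac43x^2$.

Put $r_n=n^{-1/d}$ and $\theta=b(r_n)/2$, so that $\theta<1$ for large $n$. The function $\iota(x)=x$ belongs to $\mathcal H_{\rg\kappa}$, being a restriction of $z\mapsto z_1$ to $u=0$. Let $g=\Pi\iota$ and $\hat P=\frac43(1-\theta)\,g\times g$. Then $\|\hat P\|\leq B:=\frac43\|\iota\|^2$.

The proof of Lemma~\ref{lem:fill}, applied on the interval $\mX$, shows that the sampled states have fill distance at most $C\log n/n$ with probability at least $7/8$. In that event, \eqref{eq:projection} gives $|g(x)-x|\leq Cn^{-1/2}$. Since also $|g(x)|\leq C|x|$, we obtain, uniformly on $\mZ$,
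\begin{equation}\label{eq:example}
w(z)=\theta x^2-|z|^2b(\ell(z))+O(n^{-1/2}|z|).
\end{equation}

Each of the sets $\{\ell<r_n\}$ and $\{|z|<r_n/2\}$ lies in a cube of side $r_n$, and so has $\mu$-measure at most $1/(16n)$. With probability at least $7/8$, neither contains a sample. Outside these sets, $\theta\leq b(\ell(z))/2$. There we also have $|z|\ell(z)\geq r_n$, because $\ell(z)+\sqrt d\,|z|\geq d$ forces $\ell(z)\geq2$ or $|z|\geq1$. By \eqref{eq:example}, at every sample,
$$w(z)\leq-(r_n/2-Cn^{-1/2})|z|.$$
Since $\eps=O(n^{-1/3})$ by Lemma~\ref{lem:krr} and $r_n\geq n^{-1/4}$, this implies \eqref{eq:lmi} with $\tau=0$ for large $n$.

Finally, as $z\to(1,\dots,1)$, \eqref{eq:example} gives $\liminf w(z)\geq\theta-Cn^{-1/2}$, where $\theta\geq\frac12n^{-1/d}(\frac1d\log n)^{1/3}$.
\end{proof}

For $\delta=1/2$, the right-hand side of \eqref{eq:target} is $O(n^{-1/d}(\log n)^{1/d})$ in this example. Since $1/d<1/3$, no constant $c$ makes \eqref{eq:target} true for all feasible $\hat P$ of norm at most $B$. The choice of $\gamma$ entered only through $\eps=O(n^{-1/3})$, so the example also applies under the regression estimate in Remark~\ref{rem:tuning}.

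\section{CONCLUSIONS}\label{sec:conclusions}
For storage operators of bounded norm and a ridge parameter at most $n^{-2/3}$, the generalization bound of \cite{yetang} follows from a difference of squares and a comparison with the nearest sample or the equilibrium. The only probabilistic step is the estimate of the fill distance. The published rate holds except when $s=d/2+1$ and $d\geq4$, where it is false and we prove it with an additional factor $\sqrt{\log n}$.

The optimal power of the logarithm in this exceptional case is left open. The analysis also does not determine whether the trace objective used in the experiments of \cite{yetang} keeps $\|\hat P\|$ bounded as $n$ grows. For that objective, \eqref{eq:main} applies with the computed value of the norm.

\end{document}
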